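# Smoothed lower bounds for Proximal augmented Lagrangian and short-step descent methods under quadratic perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case bounds for augmented Lagrangian (AL) methods on nonconvex problems are powers of $1/\epsilon$. Generic problems, in contrast, have only nondegenerate solutions, near which convergence is linear and a bounded penalty suffices. We show that this generic behavior does not yield polynomial smoothed complexity. We construct smooth problems, with at most one linear equality constraint, whose dimension and constants are polylogarithmic in $1/\epsilon$. The objective is perturbed by a random quadratic of inverse polylogarithmic size, with any prescribed distribution. From a fixed starting point, and with probability close to one, the following hold. Proximal AL with $\beta=1/2$, $\rho\ge20$ and exact subproblem solutions needs $\tilde\Omega(\epsilon^{-2})$ outer iterations, which matches the worst-case bound of Xie and Wright. Every short-step method that satisfies a strong descent condition travels a distance $\tilde\Omega(1/\epsilon)$ before it finds an $\epsilon$-stationary point. Safeguarded AL, with subproblems solved to second-order accuracy $\epsilon$ by such a method, needs a penalty parameter $\tilde\Omega(1/\epsilon)$. The proofs use an objective that makes the method measure the perturbation and cancel it to exponential accuracy.

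## 1 Introduction

We study the problem

$$\min\ f(x)\quad\text{subject to}\quad c(x)=0, \tag{1}$$

with $f$ and $c$ smooth on $\mathbb R^n$ and $f$ nonconvex. Approximate optimality is defined as in Xie and Wright [21].

**Definition 1 ($\epsilon$-1o).** A point $x$ is an $\epsilon$-1o solution of (1) if $\|c(x)\|\le\epsilon$ and $\|\nabla f(x)+\nabla c(x)\lambda\|\le\epsilon$ for some $\lambda$.

Write $\mathcal L_\rho(x,\lambda)=f(x)+\lambda^Tc(x)+\frac\rho2\|c(x)\|^2$. Two standard methods are based on this function.

> **Algorithm 1 (safeguarded AL).** Choose $x_0,\lambda_0,\rho_0$, a factor $\chi>1$ and a box $I\ni0$. For $l=0,1,\dots$:
> 1. Compute an approximate local minimizer $x_{l+1}$ of $\mathcal L_{\rho_l}(\cdot,\lambda_l)$.
> 2. Let $\lambda_{l+1}$ be the projection of $\lambda_l+\rho_lc(x_{l+1})$ onto $I$.
> 3. Set $\rho_{l+1}=\rho_l$ if the infeasibility has dropped by a prescribed factor, and $\rho_{l+1}=\chi\rho_l$ otherwise.

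> **Algorithm 2 (Proximal AL).** Choose $x_0,\lambda_0$ and $\rho,\beta>0$. For $l=0,1,\dots$:
> 1. Compute an approximate local minimizer $x_{l+1}$ of $\mathcal L_\rho(x,\lambda_l)+\frac\beta2\|x-x_l\|^2$.
> 2. Set $\lambda_{l+1}=\lambda_l+\rho c(x_{l+1})$.

Under a full-rank condition, Algorithm 2 with $\beta=\epsilon^\eta/2$ and sufficiently large $\rho$ finds an $\epsilon$-1o solution in $O(\epsilon^{\eta-2})$ outer iterations [21]. Methods like Algorithm 1 need only $O(|\log\epsilon|)$ outer iterations if their penalty parameters stay bounded [6, 13]. Xie and Wright question whether that hypothesis is realistic.

There is a natural argument in its favor. When the constraints are regular, almost every linear perturbation of $f$ makes all local minimizers nondegenerate [20]. Near such a point a finite penalty suffices and convergence is linear [2, 5]. One might therefore expect that slight random noise in the data reduces the cost to a polynomial in $n$, the inverse noise level and $\log(1/\epsilon)$. We show that this expectation is false, even if the noise also changes every entry of the Hessian.

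### 1.1 Complexity measures

We count outer iterations, count iterations of the subproblem solver, and record the final penalty parameter. Following the idea of smoothed analysis [19], we fix $f$, $c$ and $x_0$, and then replace $f$ by $f+q$. Here $q$ is drawn at random from

$$\mathcal Q_\delta=\{\,q(x)=v^Tx+\tfrac12x^TQx\ :\ \|v\|\le\delta,\ Q=Q^T,\ \|Q\|\le\delta\,\}.$$

Our results allow any distribution on $\mathcal Q_\delta$. They also cover Gaussian noise: if the coefficients have standard deviation $\delta\sqrt\gamma/(2n)$, then Markov's inequality gives $q\in\mathcal Q_\delta$ with probability at least $1-\gamma$, and we can condition on this event.

### 1.2 Related work

**Complexity of AL methods.** The total iteration bounds of [21] for nonlinear constraints were improved by He, Lu and Pong [14]. Dimou and O'Neill [10] obtain the order $\epsilon^{-3/2}$ with a sequential cubic method. These are worst-case upper bounds.

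**Lower bounds for descent methods.** The orders $\epsilon^{-2}$ for gradient descent and $\epsilon^{-3/2}$ for cubic regularization are sharp in the worst case [7, 8]. Exponentially long winding valleys occur in Nesterov's Chebyshev–Rosenbrock function [15]. Smooth landscapes can encode computations [12]. The closest result to ours is that of Du et al. [11], who show that gradient descent can take exponential time from a random starting point. In all these examples the objective is given exactly. Its small slopes or invariant subspaces need not survive a perturbation much larger than $\epsilon$.

**Smoothed analysis.** Cortild and Cartis [9] prove smoothed bounds for gradient descent that are logarithmic in $1/\epsilon$, for convex and for radially monotone objectives. In discrete optimization, perturbing all edge weights of a complete graph makes local search for max-cut polynomial [3]. We know of no earlier superpolynomial smoothed lower bound for descent or AL methods on smooth problems.

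### 1.3 Contributions

Theorem 1 embeds a given function $h$ of $d$ variables in an objective of $O(d^2k^3)$ variables. After a small quadratic perturbation, with high probability, short-step descent can stop only in a region where the perturbation of $h$ has been cancelled to accuracy $2^{-k}$. Two choices of $h$ then give the bounds in Table 1. Each bound is exponential in a power of the dimension.

| Method | Quantity | Smoothed lower bound | Dimension |
|---|---|---|---|
| Short-step descent (Definition 2) | path length | $\tilde\Omega(\epsilon^{-1})$ | $O(\log^5\frac1\epsilon)$ |
| Gradient descent, fixed step size | iterations | $\tilde\Omega(\epsilon^{-2})$ | $O(\log^5\frac1\epsilon)$ |
| Cubic regularization, fixed parameter | iterations | $\tilde\Omega(\epsilon^{-3/2})$ | $O(\log^5\frac1\epsilon)$ |
| Algorithm 2, $\beta=\frac12$, $\rho\ge20$, exact solves | outer iterations | $\tilde\Omega(\epsilon^{-2})$ | $O(\log^5\frac1\epsilon)$ |
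| Algorithm 2, small $\beta$, cubic regularization inside | inner iterations | $\tilde\Omega(\epsilon^{-3/2})$ | $O(\log^5\frac1\epsilon)$ |
| Algorithm 1, second-order solves by short-step descent | penalty | $\tilde\Omega(\epsilon^{-1})$ | $O(\log^3\frac1\epsilon)$ |

*Table 1. The problem constants and $1/\delta$ are polylogarithmic in $1/\epsilon$, and $\tilde\Omega$ hides such factors.*

These are lower bounds for the stated methods from a fixed starting point. They are not lower bounds for all algorithms. The instance may depend on the distribution of $q$, but never on its realization.

The measuring scheme adapts the principle of self-calibrating successive-approximation converters in electronics [16]. Lemma 4 uses the Łojasiewicz length argument, as applied to descent methods in [1, 4].

### 1.4 Organization

Section 2 defines the class of methods and fixes notation. Section 3 proves the cancellation theorem. Section 4 treats iteration complexity and Section 5 the penalty parameter. Section 6 concludes. One elementary lemma is proved in the Appendix.

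## 2 Preliminaries

**Notation.** Norms are Euclidean or the induced operator norms, and $e_i$ is a coordinate vector. We fix a $C^\infty$ nondecreasing function $S$ with $S=0$ on $(-\infty,0]$, $S(s)+S(1-s)=1$ and $S'\le2$.

**Definition 2.** Let $\theta\in(0,1)$. A finite or infinite sequence $(x_l)$ is a *$\theta$-descent sequence* for $F$ with *step bound* $\sigma$ if $\|x_{l+1}-x_l\|\le\sigma$ and

$$F(x_l)-F(x_{l+1})\ge\theta\,\|x_{l+1}-x_l\|\min\{\|\nabla F(x_l)\|,\|\nabla F(x_{l+1})\|\} \tag{2}$$

for all $l$. Its *polygon* is the path that joins consecutive iterates by segments.

Condition (2) is implied by the descent conditions of [1] and of [4]. It holds with $\theta=1/2$ for proximal point steps, and for gradient steps of size at most $1/\sup\|\nabla^2F\|$. It holds with $\theta=1/12$ for cubic regularization whose parameter $M_3$ is at least the Lipschitz constant of $\nabla^2F$. Indeed, such a step $s$ decreases $F$ by at least $M_3\|s\|^3/12$, and the new gradient has norm at most $M_3\|s\|^2$ [17].

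**Constants.** Given integers $d\ge1$, $k\ge5$ and numbers $\theta,\gamma\in(0,1)$, set

$$K=d+2dk,\qquad T=dk+(K+1)\sum_{r=2}^{k-1}2dr=O(d^2k^3),\qquad \Lambda=60T,$$

$$A=\frac{50\Lambda}{\theta},\qquad R=5KA,\qquad M=\frac{8TR(K+1)}{\gamma},\qquad D=20TM,\qquad \kappa=\frac1{100M}.$$

**Assumption 1.** The function $h:\mathbb R^d\to\mathbb R$ is $C^\infty$. It satisfies $-1\le h(z)\le\frac12\|z\|^2+\frac1{10}$ everywhere, and $h(z)\ge\Lambda/2$ for $\|z\|\ge A$.

We call a quantity *polynomial* if it is bounded by a fixed polynomial in $d,k,1/\theta,1/\gamma$ and a bound on the first three derivatives of $h$ on $\{\|z\|\le A\}$.

**Profiles.** We use four smooth functions of one variable.

- Let $\Theta(0)=0$ and $\Theta'(e)=1-S((e-\Lambda+1)/2)$. Then $\Theta(e)=e$ for $e\le\Lambda-1$, and $\Theta(e)=\Lambda$ for $e\ge\Lambda+1$.
- With $e=\frac12(|z|-A)^2$, let $V(z)=\Theta(e)/\Lambda$ for $|z|\le A$ and $V(z)=e/\Lambda$ for $|z|\ge A$. This double well vanishes at $\pm A$, is nonincreasing on $[0,A]$, and equals $1$ for $|z|\le A-2\sqrt\Lambda$.
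- Let $C(0)=0$ and $C'(s)=(s-3)S(2s-6)$.
- Let $B(0)=1$ and $B'(s)=(1-S(s-5))C'(s)+\Lambda'S'(s-\frac92)$, with $\Lambda'$ chosen so that $B(6)=\Lambda$.

Direct integration gives $B=1$ for $s\le3$, $B(5)\ge\Lambda/2$, $B=\Lambda$ for $s\ge6$, and $0\le B'\le4\Lambda$. Moreover,

$$B'\le\tfrac12\ \text{ for } s\le\tfrac72,\qquad B'(s)=s-3\ \text{ on }[\tfrac72,\tfrac92],\qquad B'\ge\tfrac32\ \text{ on }[\tfrac92,5]. \tag{3}$$

## 3 An objective that cancels its own perturbation

The objective will have a tree of valleys. At each fork there is a flat segment.  Which way a descent method moves on it depends on whether a partial derivative of the perturbation exceeds a threshold. The position of the method records the outcomes, so a sequence of forks performs bisection.

The difficulty is that recording an outcome changes $x$, and so changes $\nabla q(x)$ by far more than the accuracy we want. We therefore also estimate the Hessian. A long displacement between two gradient measurements improves the Hessian estimate. That estimate in turn permits more accurate gradient measurements.

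### 3.1 The measuring scheme

Write $x=(t,y)$ with $y\in\mathbb R^{K+T+1}$, so that $n=K+T+2$. We call $t$ the *clock*, $y_1,\dots,y_d$ the *sensors*, and $y_{d+1},\dots,y_K$ the *register*. The remaining coordinates form the *archive* $w$. Put $u=(t,y_1,\dots,y_K)$, with components indexed $0,\dots,K$.

The last coordinate $x_n$ is never used for storage. We analyze

$$F=f+q+\tfrac\rho2x_n^2,\qquad q\in\mathcal Q_\delta,\quad \rho\in[0,\infty], \tag{4}$$

where $\rho=\infty$ means that $x_n$ is fixed at zero and removed.

Assume $\delta\le1/2$. For an archive vector $\bar w$ with last entry zero, define

$$\varphi(u;\bar w)=\min_w\ \big\{\tfrac12\|w-\bar w\|^2+\tfrac\rho2x_n^2+q(u,w)\big\}. \tag{5}$$

The minimized function is $\frac12$-strongly convex in $w$. Its minimizer $w^*(u)$ is affine in $u$, with derivative of norm at most $2\delta$, and $\nabla_u\varphi=\nabla_uq(u,w^*(u))$. The Hessian of $\varphi$ in $u$ is a Schur complement of norm at most $2\delta$, and *it depends on neither $u$ nor $\bar w$*. Let $H$ be the matrix of its rows $H_1,\dots,H_d$.

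For a number $\alpha>0$ to be chosen later, put

$$\alpha_r=4\alpha2^{-r},\qquad \mu_r=\frac{\gamma\alpha_r}{2T},\qquad \nu=\frac{\mu_k}5.$$

**Queries and measurements.** A *query* has a sensor index $i$, a reference point $\bar u$, an archive vector $\bar w$ and a threshold $g$. Let $a=\partial_i\varphi(\bar u;\bar w)$. The *correct answer* is $+1$ if $a<g$, and $-1$ otherwise.

A *measurement of round $r$* consists of $r$ queries with the same $(i,\bar u,\bar w)$. They perform bisection on $[\xi-2\alpha,\xi+2\alpha]$, and the result is the midpoint of the last interval. Each measurement has its own shift $\xi$, drawn independently and uniformly from $[0,\alpha]$.

**Sessions.** For $r=2,\dots,k-1$ in turn, round $r$ has one *session* for each $b=0,\dots,K$. Let $u^0=(\tau,0,\dots,0)$, where $\tau$ is the clock value at which the session begins. The first half of the session measures sensors $1,\dots,d$ at $\bar u=u^0$. The second half measures them at $\bar u=u^0+Me_b$. The differences of the results, divided by $M$, form column $b$ of the estimate $\hat H$ used in round $r+1$. Round 2 uses $\hat H=0$.

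Round $k$ consists of the first half of one session. We denote its results by $\hat a\in\mathbb R^d$. There are $T$ queries in all.

Query $j$ begins at clock value $\tau_j$, where $\tau_1=0$ and $\tau_{j+1}=\tau_j+10$. The only exception is that the increment is $10+M$ between the two halves of a session with $b=0$.

**Storage.** A *history* $\omega$ is a string of answers $\pm1$, correct or not. Each answer is stored as $\pm A$ in one coordinate. It first appears in the queried sensor and then moves to an empty register coordinate. After the last query of a session of round $r<k$, all answers of that session move instead to archive coordinates not used before. The vector $\bar w$ of a query is the current content of the archive. It is therefore constant throughout a session.

For a history $\omega$ of length $j-1$, let $Y_\omega$ be the vector of stored answers before query $j$, plus $Me_b$ if that query lies in the second half of a session with $b\ge1$. For length $T$, let $Y_\omega$ be the final vector of stored answers.

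All thresholds and estimates are functions of the history and the shifts. For every history they are at most $3\alpha$ in absolute value. We write $\omega^*$ for the history of correct answers, and call its prefixes *correct*.

**Lemma 1.** *Suppose that $|a|\le\alpha$ in every query and that $2\delta\le\mu_2/(2R)$. Then along $\omega^*$, each measurement of round $r$ has error at most $\alpha_r/2$, and the estimate used in round $r$ satisfies*

$$\|\hat H_i-H_i\|\le\frac{\mu_r}{2R},\qquad i=1,\dots,d. \tag{6}$$

*For fixed $q$ and $\rho$, with probability at least $1-\gamma$ over the shifts,*

$$|a-g|\ge\mu_r\quad\text{for every }r\text{ and every query of round }r\text{ along }\omega^*. \tag{7}$$

*Proof.* The initial interval contains $[-\alpha,\alpha]$ and the last one has length $\alpha_r$. This gives the first claim.

Inequality (6) holds in round 2 by hypothesis. Within a session, the two measured values for sensor $i$ differ by exactly $MH_{ib}$. So for $r>2$ each entry of $\hat H$ has error at most $\alpha_{r-1}/M$. Each row then has error at most $2\sqrt{K+1}\,\alpha_r/M\le\mu_r/(2R)$.

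The thresholds of a measurement lie in $\xi+\alpha_r\mathbb Z$. The value $a$ depends only on $q$, $\rho$ and earlier shifts, while $\xi$ is uniform modulo $\alpha_r$. Thus $a$ lies within $\mu_r$ of this grid with probability $2\mu_r/\alpha_r=\gamma/T$. There are at most $T$ measurements. ∎

### 3.2 The objective

Let $\psi$ be smooth, with $\psi(0)=0$ and $-1\le\psi'\le-1/M$. We require $\psi'=-1$ outside the intervals $(\tau_j+9,\tau_{j+1})$, and $\psi(\tau_j)-\psi(\tau_{j+1})\le12$. Its derivatives can be bounded by absolute constants.

We divide the clock axis into phases, and define a function $f_\omega$ and a correction $\pi_\omega$ on each. Within stage $j$ we write $s=t-\tau_j$.

**Query phase $j$** ($0\le s\le8$, and also $s<0$ when $j=1$). Here $\omega$ has length $j-1$. Let $z$ be the component of $y-Y_\omega$ in the queried sensor $i$, and let $y^\perp$ contain the other components. Note that $z=u_i-\bar u_i$. Set

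$$f_\omega=\psi(t)-j+\tfrac12(1-S(s-1))z^2+B(s)V(z)+\tfrac12\|y^\perp\|^2,$$

$$\pi_\omega=\big(S(s-1)-S(s-6)\big)\Big[z\big(g+\hat H_i(u-\bar u)\big)-\tfrac12\hat H_{ii}z^2\Big].$$

**Transfer phase $j$** ($8\le s\le\tau_{j+1}-\tau_j$). Here $\omega=(\omega',\omega_j)$ has length $j$. Set $\pi_\omega=0$ and

$$f_\omega=\psi(t)-j+\tfrac12\|y-Z_\omega(t)\|^2,$$

$$Z_\omega(t)=(1-S(s-8))(Y_{\omega'}+A\omega_je_i)+S(s-8)Y_\omega.$$

**Final phase** ($s=t-\tau_{T+1}\ge0$). Here $\omega$ has length $T$. Let $z=(y_1,\dots,y_d)$, and let $y^\perp$ contain the other components of $y-Y_\omega$. Take $\bar u,\hat a,\hat H$ from round $k$, and replace the sensor block $\hat H_{zz}$ of $\hat H$ by its symmetric part. Set

$$f_\omega=\psi(t)-T+C(s)+\tfrac12(1-S(s-1))\|z\|^2+S(s-1)h(z)+\tfrac12\|y^\perp\|^2,$$

$$\pi_\omega=S(s-1)\Big[z^T\big(\hat a+\hat H(u-\bar u)\big)-\tfrac12z^T\hat H_{zz}z\Big].$$

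**Gluing.** The terms $\psi(t)-j$ and $\psi(t)-T+C(s)$ are at least $-13T-4$. So wherever $f_\omega\le7$, the remaining terms sum to less than $\Lambda/2-2$. At such a point the following hold.

- **(a)** $\|y^\perp\|\le\sqrt\Lambda$, or $\|y-Z_\omega(t)\|\le\sqrt\Lambda$ in a transfer phase.
- **(b)** In a query phase, $|z|\le A+\Lambda$. If $s\le1$, then $|z|\le\sqrt\Lambda$. If $s\ge5$, then $V(z)<1$, so $\big||z|-A\big|\le2\sqrt\Lambda$.
- **(c)** In the final phase, $h(z)<\Lambda/2$, $\|z\|\le A$ and $s\le4+\sqrt\Lambda$. If $s\le1$, then $\|z\|\le\sqrt\Lambda$.
- **(d)** $\|x\|\le D$. In query and final phases, $\|u-\bar u\|\le R$.

For (c), use $\frac12\|z\|^2\ge h(z)-\frac1{10}$. For the last bound in (d), the clock contributes at most $20dk+4+\sqrt\Lambda$, and the other coordinates at most $A\sqrt K+A+2\Lambda$.

Distinct answers occupy disjoint coordinates, also while they move. At a given clock value, the centers $Y_\omega$ or $Z_\omega(t)$ of two distinct histories are therefore at least $\sqrt2A$ apart. In query and final phases they differ only outside the sensors. By (a), at most one history has $f_\omega(x)\le7$. We call it the *label* of $x$.

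Let $\tilde f=\min_\omega f_\omega$. By (b) and (c), the formulas of adjacent phases agree near their common boundary on $\{\tilde f<7\}$. Hence $\min\{\tilde f,7\}$ is continuous, and $\tilde f$ is smooth on $\{\tilde f<7\}$. The label is locally constant within a phase. Passing from a query phase to its transfer phase appends $\operatorname{sign}z$ to the label. Passing from a transfer phase to the next phase leaves it unchanged.

Let $\pi$ be the correction that belongs to the label, and define

$$f=\big(1-S(\tilde f-3)\big)(\tilde f-\pi)+4S(\tilde f-3)+S\big(\|x\|/D-1\big)\,\|x\|^2/D^2. \tag{8}$$

This function is $C^\infty$ and does not depend on $q$ or $\rho$. It has $f(0)=0$ and $\nabla f(0)=(-1,0,\dots,0)$. For $\alpha\le1$, its second and third derivatives have polynomial bounds on $\mathbb R^n$. On $\Omega=\{\tilde f\le3\}$, the function (4) equals

$$F_\omega=f_\omega+(q-\pi_\omega)+\tfrac\rho2x_n^2,\qquad\omega\text{ the label}.$$

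**Choice of $\alpha$, $\delta$ and $\sigma$.** Choose $\alpha\le1/(4dM)$, and then $\delta$, so small that the following hold for all shifts, all histories, all $\rho$ and all $q\in\mathcal Q_\delta$.

- The hypotheses of Lemma 1 are satisfied.
- The value, gradient and Hessian of $q-\pi_\omega$ have norm at most $\kappa$ wherever (d) holds.
- We have $f+q\ge-\Lambda$ everywhere, and $f+q\ge\|x\|^2/(2D^2)$ for $\|x\|\ge2D$.

Finally, choose $\sigma\le1/2$ so that $\sigma\|\nabla\tilde f\|\le1$ on $\Omega$ and $\sigma(\log_2(\Lambda/\nu)+2)\le1$. Each condition bounds the new parameter by the reciprocal of a polynomial quantity. Thus $1/\alpha$, $1/\delta$, $1/\sigma$ and $2^{-k}/\nu$ can be taken polynomial.

### 3.3 Descent sequences give the correct answers

Let $\mathcal C$ be the set of points of $\Omega$ in the final phase that have $s\ge2$ and label $\omega^*$. Put $\zeta=2^{-k}/M$. Then $\nu\le\sqrt d\,\alpha_k\le\zeta$.

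**Lemma 2.** *Consider a query phase of round $r$ with correct $\omega$. If $2\le s\le6$ and $\|u-\bar u\|\le R$, then*

$$\big|\partial_zF_\omega-B(s)V'(z)-(a-g)\big|\le\tfrac12\mu_r+\|\nabla_wF_\omega\|. \tag{9}$$

*At every point of $\mathcal C$,*

$$\|\nabla_zF-\nabla h(z)\|\le\zeta+\|\nabla_wF\|. \tag{10}$$

*Moreover, each $e\in\mathbb R^d$ is the sensor part of a vector $p$ with $\|p\|^2\le2\|e\|^2$ such that, on $\mathcal C$,*

$$\big|p^T\nabla^2F\,p-e^T\nabla^2h(z)\,e\big|\le\zeta\|e\|^2. \tag{11}$$

*Proof.* The vector $\nabla_wF_\omega$ is the gradient of the function minimized in (5). Hence $\|w-w^*(u)\|\le2\|\nabla_wF_\omega\|$, and

$$\|\nabla_uq(u,w)-\nabla_u\varphi(u;\bar w)\|\le2\delta\|\nabla_wF_\omega\|\le\|\nabla_wF_\omega\|.$$

In the query phase, $\partial_i\varphi=a+H_i(u-\bar u)$ and $\partial_z\pi_\omega=g+\hat H_i(u-\bar u)$. So (9) follows from (6).

On $\mathcal C$ we have $\nabla_z\pi=\hat a+\hat H(u-\bar u)$. Symmetrizing does not increase the Frobenius error of $\hat H$. Lemma 1 therefore gives

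$$\|\nabla_z\varphi-\nabla_z\pi\|\le\tfrac12\sqrt d\,(\alpha_k+\mu_k)\le\zeta,$$

and (10) follows.

For (11), let $p$ have zero clock and register parts, and let its archive part be the derivative of $w^*$ along $e$. Then $p^T\nabla^2Fp=e^T(\nabla^2h+H_{zz}-\hat H_{zz})e$, and (6) applies. ∎

Call a point of $\Omega$ *admissible* if its label is correct and, in case it lies in query phase $j$, it satisfies $\omega_j^*z\ge-A/2-1$.

**Lemma 3.** *If (7) holds, then $\|\nabla F\|>\nu$ at every admissible point outside $\mathcal C$.*

*Proof.* Recall that $\nu\le1/(32M)$ and $\|\nabla(q-\pi)\|\le\kappa$. So it suffices to find a unit vector, with last component zero, along which $\tilde f$ has slope at least $1/(5M)$ in absolute value. We do this in all cases but one.

In a transfer phase, the derivative of $\tilde f$ along $(1,Z_\omega'(t))$ is $\psi'(t)$. For $s\le9$ this equals $-1$, and $\|Z'_\omega\|\le2(M+A\sqrt{2K})\le4M$. For $s\ge9$ it is at most $-1/M$, and $Z_\omega'=0$.

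In the final phase with $s\le2$, Assumption 1 gives $\partial_t\tilde f\le-4/5$. In a query phase with $s\le2$ or $s\ge6$, we have $\partial_t\tilde f\le-1$.

There remains a query phase with $2\le s\le6$. By symmetry, suppose that $\omega_j^*=1$, so that $a-g\le-\mu_r$.

- If $z\ge A+\frac12$, then $\partial_z\tilde f\ge1/(2\Lambda)$.
- If $A\le z\le A+\frac12$, then $V(z)\le1/(8\Lambda)$, so $\partial_t\tilde f\le-\frac12$.
- If $-A/2-1\le z\le A$, then $V'(z)\le0$. Here (9) gives $\partial_zF\le-\mu_r/2+\|\nabla F\|$, so $\|\nabla F\|\ge\mu_r/4>\nu$. ∎

The next lemma shows that a descent sequence cannot cross a long valley uphill, even when the slope is exponentially small.

**Lemma 4.** *Suppose that (7) holds. Then the polygon of any $\theta$-descent sequence for $F$, with $x_0=0$ and step bound $\sigma$, consists of admissible points.*

*Proof.* Suppose that $\tilde f(x_l)\le1$. By the choice of $\sigma$, the next segment lies in $\{\tilde f\le2\}$. Then $\tilde f(x_{l+1})\le F(x_{l+1})+\kappa\le\kappa$. By induction the polygon stays in $\Omega$.

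While it is admissible, the polygon can enter query phase $j$ only with $|z|\le\sqrt\Lambda$ or with $\omega^*_jz>0$. By (b), it can acquire a wrong label only after reaching $\omega_j^*z=-A/2-1$. Suppose that it reaches such a point, and consider the first time. Again take $\omega^*_j=1$.

Go back to the last earlier time with $z=-A/4$. In between, $z$ lies in $J=[-A/2-1,-A/4]$. By (b), we have $1<s<5$ on this piece, so the polygon stays in the same phase with the same correct label $\omega$. Also $V=1$ on $J$.

For $z\in J$, let $m(z)$ be the minimum of $F_\omega$ over $s\in[1,5]$ and $\|y^\perp\|\le\sqrt\Lambda$. By (3),

$$\partial_tF_\omega\le-\tfrac13\ \text{ for } s\le\tfrac72,\qquad \partial_tF_\omega\ge\tfrac13\ \text{ for } s\ge\tfrac92.$$

For $s\in[\frac72,\frac92]$, the function $F_\omega$ is $\frac12$-strongly convex in $(s,y^\perp)$. The minimizer is therefore unique. It is interior, since $|q-\pi_\omega|\le\kappa$. Applying (9) at the minimizer gives $m'(z)\le-\mu_r/2<0$. Strong convexity also gives $\|\nabla F_\omega\|^2\ge F_\omega-m(z)$ for $s\in[\frac72,\frac92]$.

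Let $x_{l_0}$ be the first iterate on our piece of the polygon. Let $x_{l_1}$ be the first iterate on it with $z\le-A/2$. Both exist because $\sigma\le1$, and

$$\sum_{l=l_0}^{l_1-1}\|x_{l+1}-x_l\|\ge A/4-1. \tag{12}$$

For $l_0\le l\le l_1$, put $E_l=F(x_l)-F(x_{l_1})\in[0,\Lambda]$. Since $m$ is decreasing, $m(z_l)\le m(z_{l_1})\le F(x_{l_1})$. Thus $F(x_l)-m(z_l)\ge E_l$. The bounds above and Lemma 3 yield

$$\|\nabla F(x_l)\|\ge\max\big\{\nu,\ \tfrac13\sqrt{E_l/\Lambda}\big\}.$$

Group the iterates with $E_l>\nu$ according to the interval $(2^{-i}\Lambda,2^{1-i}\Lambda]$, $i\ge1$, that contains $E_l$. Put the iterates with $E_l\le\nu$ in one further group.

By (2), the steps within group $i$ have total length at most $3\Lambda2^{-i/2}/\theta$. Those within the further group have total length at most $1/\theta$. Since $E_l$ is nonincreasing, at most $\log_2(\Lambda/\nu)+2$ steps change group, and their total length is at most $1$.

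The sum in (12) is thus at most $8\Lambda/\theta+1/\theta+1$. This is less than $A/4-1$, a contradiction. ∎

Lemmas 1–4 prove the main result of this section.

**Theorem 1 (Cancellation).** *Let $h$ satisfy Assumption 1, and let $f$ be given by (8), in dimension $n=O(d^2k^3)$. Fix $q\in\mathcal Q_\delta$ and $\rho\in[0,\infty]$. With probability at least $1-\gamma$ over the shifts, the following holds for every $\theta$-descent sequence for (4) with $x_0=0$ and step bound $\sigma$. Its polygon stays in $\Omega$, and each iterate with $\|\nabla F\|\le\nu$ lies in $\mathcal C$, where (10) and (11) hold.*

**Remark 1.** Given a distribution of $q$ on $\mathcal Q_\delta$ and a value of $\rho$, Fubini's theorem provides fixed shifts for which (7) holds with probability at least $1-\gamma$ over $q$. We use Theorem 1 in this form, with a deterministic $f$.

## 4 Smoothed iteration complexity

We now let $h$ be a long, gently sloping valley. Take $d=2k$, identify $\mathbb R^d$ with $\mathbb C^k$, and put $\ell=20\sqrt\Lambda$. Consider the closed curve

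$$\Gamma(\phi)=\ell\,\big(\exp(\mathrm i\phi/2^m)-1\big)_{m=0}^{k-1},$$

which has period $2^k\pi$.

**Lemma 5.** *Each $z$ at distance less than $\ell/10$ from the curve has a unique nearest point $\Gamma(\phi(z))$. The map $\phi(z)$, defined modulo the period, is smooth. It satisfies $\|\nabla\phi\|\le2/\ell$, and its second and third derivatives are bounded by absolute constants.*

**Theorem 2 (Path length).** *Let $k\ge5$, $\theta,\gamma\in(0,1)$ and $L=10^{-3}$. There are $n=O(k^5)$ and a number $P$, polynomial in $k,1/\theta,1/\gamma$, with the following property. Put $\epsilon=2^{-k}/P$. For every distribution on $\mathcal Q_{2/P}$ and every $\rho\in[0,\infty]$, there is $f\in C^\infty(\mathbb R^n)$ such that:*

1. *For every $q\in\mathcal Q_{2/P}$, the function $\Phi=f+q$ satisfies $\Phi(0)=0$, $\Phi\ge-L$, $\|\nabla^2\Phi\|\le L$, $\|\nabla^3\Phi\|\le L$ and $|\partial_{x_n}\Phi(0)|\le|\partial_t\Phi(0)|$. For $b\ge0$, the set $\{\Phi\le b\}$ lies in a ball of radius $P\sqrt{1+b}$.*
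2. *With probability at least $1-\gamma$ over $q$, every $\theta$-descent sequence for $F=\Phi+\frac\rho2x_n^2$, with $x_0=0$ and step bound $1$, satisfies*

$$\|\nabla F(x_N)\|\le2\epsilon\quad\Longrightarrow\quad\sum_{l<N}\|x_{l+1}-x_l\|\ge2^k=\frac1{P\epsilon}.$$

*Proof.* Let $e(z)$ be half the squared distance from $z$ to the curve, and set

$$h(z)=\Theta(e(z))-\tfrac1{10}\big(1-S(e(z)-\Lambda+1)\big)\sin\big(2^{1-k}\phi(z)\big).$$

This function equals $\Lambda$ when the distance is at least $\sqrt{2\Lambda+2}$, which is less than $\ell/10$. By Lemma 5 it is smooth, with derivative bounds polynomial in $\Lambda$. The curve passes through $0$ and lies in the ball of radius $2\ell\sqrt k\le2\Lambda$. Hence Assumption 1 holds.

Where $h<\Lambda/2$, we have $h=e-\frac1{10}\sin(2^{1-k}\phi)$. Consider the vector field $X(z)=(\mathrm i\,2^{-m}(z_m+\ell))_m$. It generates isometries that move the curve along itself. So $X$ preserves $e$ and increases $\phi$ at unit rate. In this region $\|X\|\le2\ell$. Since $\cos1>\frac12$,

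$$\|\nabla h(z)\|\ge\frac{2^{-k}}{20\ell}>3\zeta\qquad\text{if }h(z)<\Lambda/2\text{ and }|\phi(z)|\le2^{k-1}. \tag{13}$$

Apply Theorem 1 and Remark 1, for now with step bound $\sigma$. An iterate with $\|\nabla F\|\le\nu$ lies in $\mathcal C$, and (10) gives $\|\nabla h(z)\|\le3\zeta$ there.

Follow the polygon from its last entry into the final phase up to this iterate. By (c), it starts with $\|z\|\le\sqrt\Lambda$, so with $|\phi|\le1$, and it keeps $h<\Lambda/2$. By (13), a continuous branch of $\phi$ must leave $[-2^{k-1},2^{k-1}]$. The length of the polygon is therefore at least $(2^{k-1}-1)\ell/2\ge2^k$.

Finally, replace $f(x)$ by $f(\sigma x)/P_0$, where $P_0$ is polynomial and large enough to give the bounds involving $L$. Condition (2) is invariant under this scaling. The step bound becomes $1$, and lengths increase. The permitted perturbation size and the gradient threshold shrink only by polynomial factors, so a polynomial $P$ suffices. The remaining claims in part 1 follow from $\nabla f(0)=(-1,0,\dots,0)$ and the choice of $\delta$ in Section 3.2. ∎

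**Corollary 1.** *Suppose that a sequence as in part 2 of Theorem 2 also satisfies $F(x_l)-F(x_{l+1})\ge\frac1{12}\|x_{l+1}-x_l\|^p$ for some $p>1$. Then $\|\nabla F(x_N)\|\le2\epsilon$ implies $N\ge(P\epsilon)^{-p/(p-1)}$.*

*Proof.* The $p$th powers of the step lengths sum to at most $12L\le1$. Hölder's inequality gives $2^k\le N^{1-1/p}$. ∎

The extra hypothesis itself implies the step bound $1$. Take $\rho=0$ and $\theta=1/12$. Then gradient descent with unit step size needs at least $(P\epsilon)^{-2}$ iterations. Cubic regularization with parameter $1$ needs at least $(P\epsilon)^{-3/2}$. For fixed $\gamma$, the factor $P$ is polylogarithmic in $1/\epsilon$, so both bounds match the worst-case orders up to logarithms.

Proximal AL is a primal-dual method, so it needs a further argument.

**Theorem 3 (Proximal AL).** *Let $n,P,\epsilon$ be as in Theorem 2 with $\theta\le1/12$, and fix a distribution on $\mathcal Q_{1/P}$. Apply Algorithm 2 to the problem*

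$$\min\ f(x)+q(x)\quad\text{subject to}\quad x_n=0,$$

*starting from the origin with $\lambda_0=0$. In each case below there is an $f$, satisfying part 1 of Theorem 2, for which the conclusion holds with probability at least $1-\gamma$.*

1. *Let $\beta=1/2$, and let the subproblems be solved exactly. Then for every $\rho\ge20$, at least $(P\epsilon)^{-2}$ outer iterations are needed to reach an $\epsilon$-1o solution.*
2. *Let $\beta\le1/P$ and $\rho>0$ be given. Suppose that the first subproblem is solved to gradient norm $\epsilon$ by a $\theta$-descent sequence from the origin with step bound $1$. Then it takes at least $(P\epsilon)^{-1}$ inner iterations. Cubic regularization with parameter $1$ takes at least $(P\epsilon)^{-3/2}$.*

*Proof.* In case 2, the objective of the first subproblem is $f+(q+\frac\beta2\|x\|^2)+\frac\rho2x_n^2$. The term in parentheses lies in $\mathcal Q_{2/P}$, so Theorem 2 and Corollary 1 apply.

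For case 1, take the $f$ that Theorem 2 provides for $\rho=\infty$. Write the $l$th iterate as $(p_l,c_l)$, where $c_l$ is the last coordinate. Put

$$G(p)=\Phi(p,0),\qquad s_l=\|p_l-p_{l-1}\|,\qquad d_l=|c_l-c_{l-1}|.$$

We show that $(p_l)$ is a descent sequence for $G$. For $l\ge1$, the optimality conditions of the subproblem are

$$\nabla_p\Phi(p_l,c_l)+\beta(p_l-p_{l-1})=0,\qquad \partial_c\Phi(p_l,c_l)+\lambda_l+\beta(c_l-c_{l-1})=0. \tag{14}$$

We claim that $|c_l|\le s_l$ and $|c_{l-1}|\le2s_l$ for all $l\ge1$.

For $l=1$ we have $c_0=0$ and $\lambda_1=\rho c_1$. Using (14) and $|\partial_c\Phi(0)|\le\|\nabla_p\Phi(0)\|$, we get

$$(\rho+\beta)|c_1|\le\beta s_1+2L(s_1+|c_1|).$$

Hence $|c_1|\le s_1$.

Assume the claim for $l$. Then $d_l\le3s_l$ and $d_{l+1}\le|c_{l+1}|+s_l$. Subtracting consecutive instances of (14) gives

$$\rho|c_{l+1}|\le L(s_{l+1}+d_{l+1})+\beta(d_{l+1}+d_l),\qquad \beta(s_l-s_{l+1})\le L(s_{l+1}+d_{l+1}).$$

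The first inequality yields $|c_{l+1}|\le(s_{l+1}+3s_l)/19$. The second then yields $s_l-s_{l+1}\le4L(s_l+s_{l+1})$, so $s_l\le2s_{l+1}$. These two bounds prove the claim for $l+1$.

By the claim and (14), $\|\nabla G(p_l)+\beta(p_l-p_{l-1})\|\le Ls_l$. Therefore

$$\|\nabla G(p_l)\|\le(\beta+L)s_l,\qquad G(p_{l-1})-G(p_l)\ge(\beta-\tfrac32L)s_l^2.$$

So $(p_l)$ satisfies (2), and it satisfies the hypothesis of Corollary 1 with exponent $2$. If iterate $N\ge1$ is $\epsilon$-1o, then (14) gives $\beta s_N\le\epsilon$, and so $\|\nabla G(p_N)\|\le2\epsilon$. For $N=0$ this last bound is immediate. Corollary 1 completes the proof. ∎

**Remark 2.** Case 1 is the choice $\eta=0$ in [21]. Our instances have a feasible starting point, compact level sets and a constant unit constraint gradient. The $O(\epsilon^{-2})$ bound of [21, Theorem 2] therefore applies to them for large $\rho$, and it is sharp up to logarithms even after perturbation. Case 2 includes $\beta=\epsilon^\eta/2$ for each fixed $\eta>0$, once $k$ is large. We do not claim that the Newton-CG solver [18] used in [21] satisfies (2).

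## 5 The size of $\rho$

We return to the hypothesis of bounded penalty parameters. Perturbation makes the solutions nondegenerate almost surely. The next theorem shows that the penalty actually needed can still be exponentially large.

**Theorem 4.** *Let $k\ge5$, $\theta,\gamma\in(0,1)$ and $\chi>1$. There are $n=O(k^3)$ and a number $P$, polynomial in $k,1/\theta,1/\gamma,\chi$, with the following property. For every distribution on $\mathcal Q_{1/P}$, there are a coordinate function $c$ and an objective $f\in C^\infty(\mathbb R^n)$ such that:*

1. *The second and third derivatives of $f$ are bounded by $P$, and $f+q+\frac12c^2$ has compact level sets for all $q\in\mathcal Q_{1/P}$.*
2. *Put $\epsilon=2^{-k}/P$. Run Algorithm 1 on $(f+q,c)$ with $x_0=0$, $\lambda_0=0$ and $\rho_0=1$. Suppose that each $x_{l+1}$ is reached from $x_l$ by a $\theta$-descent sequence for $\mathcal L_{\rho_l}(\cdot,\lambda_l)$ with step bound $1/P$, and that*

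$$\|\nabla_x\mathcal L_{\rho_l}(x_{l+1},\lambda_l)\|\le\epsilon,\qquad \nabla^2_{xx}\mathcal L_{\rho_l}(x_{l+1},\lambda_l)\succeq-\epsilon I. \tag{15}$$

*Then, with probability at least $1-\gamma$, every such run has $\rho_l\ge2^k/P=1/(P^2\epsilon)$ whenever $|c(x_{l+1})|\le\epsilon$.*

*Proof.* We may assume that $\gamma\le1/\chi$. Take $d=2$ and $a_0=1/(100\chi)$, so that $3\zeta\le a_0$. Define

$$W(z_1)=\log(1+2^{-k}\cosh z_1),\qquad h(z)=W(z_1)+\tfrac12z_2^2+a_0\sin(z_1/A)\sin z_2.$$

Differentiation gives

$$W''\le1-\exp(-W)\le|W'|+2^{-k}. \tag{16}$$

Also $W\ge0$ and $|z_1|-k-1\le W\le2^{-k}+z_1^2/2$, so Assumption 1 holds.

Let $f_*$ be the function (8) for this $h$, with shifts chosen by Remark 1 for $\rho=0$. Put

$$c(x)=y_2,\qquad f=f_*-\tfrac12c^2,\qquad F=f_*+q.$$

Choose $P$ so large that $1/P\le\min\{\delta,\sigma\}$, $\epsilon\le\nu$, and part 1 holds. Subproblem $l$ has objective

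$$\Psi_l=F+\lambda_lc+\tfrac12(\rho_l-1)c^2.$$

*The outer iterates stay in $\mathcal C$.* We show by induction that $x_{l+1}\in\mathcal C$ and $|\lambda_l|\le2a_0$. For $l=0$ this is Theorem 1, because $\Psi_0=F$.

Assume it for $l$. By (10) and (15), at $x_{l+1}$ we have

$$|W'(z_1)|\le a_0|\sin z_2|+3\zeta,\qquad|\lambda_l+\rho_lz_2|\le a_0+3\zeta\le2a_0. \tag{17}$$

Hence $|\lambda_{l+1}|\le2a_0$ and $|z_2|\le4a_0/\rho_l$. By (16), $W(z_1)\le0.054$. The remaining components of the gradient give $|s-4|\le\kappa+\epsilon$ and $\|y^\perp\|\le\kappa+\epsilon$.

Let $m_0<0$ be the minimum of $\psi(t)-T+C(s)$ in the final phase, which is attained at $s=4$. The bounds just obtained, together with $\rho_{l+1}\le\chi\rho_l$, give

$$\tilde f(x_{l+1})\le m_0+0.06,\qquad\Psi_{l+1}(x_{l+1})\le m_0+0.07.$$

On $\mathcal C$ we have $\tilde f-m_0\ge\frac12z_2^2-a_0$ and $2a_0|z_2|\le\frac14z_2^2+4a_0^2$. Therefore

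$$\Psi_{l+1}-m_0\ge\tfrac12(\tilde f-m_0)-0.01\qquad\text{on }\mathcal C.$$

So any inner iterate of subproblem $l+1$ that lies in $\mathcal C$ has $\tilde f\le m_0+0.16$. This forces $s>3$, because the clock terms exceed $m_0$ by at least $3/8$ for $s\le3$. A step of length at most $\sigma$ from such a point stays in $\mathcal C$. Thus all inner iterates lie in $\mathcal C$, and so does $x_{l+2}$.

*The penalty bound.* Suppose that $|z_2|\le\epsilon$ at $x_{l+1}$. By (17), $|W'(z_1)|\le4\zeta\le2^{-k}$. Using (16) and $|z_1|\le A$, we find

$$\partial_{11}h\le3\cdot2^{-k},\qquad\partial_{12}h\ge\frac{a_0}{2A},\qquad\partial_{22}h\le1+\epsilon.$$

By (11) and (15), the matrix $\nabla^2h+\operatorname{diag}(0,\rho_l-1)+3\zeta I$ is positive semidefinite. Its determinant is nonnegative, so

$$4\cdot2^{-k}\cdot2\rho_l\ge\frac{a_0^2}{4A^2}.$$

It remains to take $P\ge32A^2/a_0^2$. ∎

**Remark 3.** (i) The proof gives $|c(x_{l+1})|\le4a_0/\rho_l$, so a penalty of $1/\epsilon$ suffices on these instances. Theorem 4 is thus sharp on them up to logarithms.

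(ii) If $q$ is linear, then $H=0$. Rounds $2,\dots,k-1$ can then be omitted, and the construction works with $T=dk$ and $\hat H=0$. For linear perturbations, Theorem 2 therefore holds with $n=O(k^2)$ and Theorem 4 with $n=O(k)$. For fixed $\theta,\gamma,\chi$, the required penalty is then $2^{\Omega(n)}$.

## 6 Conclusion

For short-step descent methods, and for Algorithms 1 and 2 under the subproblem rules stated above, small quadratic perturbations of the objective do not remove the worst case. Polylogarithmic dimension is enough to keep the iteration counts and the penalty parameter at powers of $1/\epsilon$. An explanation of the fast convergence seen in practice must therefore use more than the genericity that such perturbations provide.

Two questions remain. Our calibration relies on the constancy of the Hessian of (5), which fails for cubic perturbations. We do not know whether these make descent methods polynomial. It would also be useful to treat perturbed constraints, and inner solvers outside Definition 2.

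## Appendix: Proof of an elementary result

**Proof of Lemma 5.** We first take $\ell=1$. Then $1\le\|\Gamma'\|\le2/\sqrt3$, and every higher derivative of $\Gamma$ has norm at most $1.04$.

Let $\Delta\in[0,2^{k-1}\pi]$ be the distance between two parameters modulo the period. If $\Delta\ge\pi/2$, then some $m\in\{0,\dots,k-1\}$ has $\Delta/2^m\in[\pi/2,\pi]$. The two points are then at least $\sqrt2$ apart. If $\Delta<\pi/2$, the coordinate $m=0$ shows that they are at least $2\sin(\Delta/2)$ apart. So two points of the curve within distance $1/5$ have $\Delta\le1/4$.

Let $\Gamma(\phi_0)$ be a nearest point to $z$, at distance less than $1/10$. Any other nearest point has a parameter in $[\phi_0-\frac14,\phi_0+\frac14]$. On this interval $\|\Gamma-z\|\le0.4$, so

$$\frac{d^2}{d\phi^2}\,\tfrac12\|\Gamma-z\|^2=\|\Gamma'\|^2+(\Gamma-z)^T\Gamma''>\tfrac12.$$

This proves uniqueness.

At $\phi_0$ the same quantity is at least $0.89$. Apply the implicit function theorem to $(\Gamma(\phi)-z)^T\Gamma'(\phi)=0$. It shows that $\phi(z)$ is smooth, that $\|\nabla\phi\|\le(2/\sqrt3)/0.89\le2$, and that the second and third derivatives are bounded by absolute constants. Scaling to general $\ell\ge1$ divides the derivative of order $j$ by $\ell^j$. ∎
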